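# Fairness with Small Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** In adversarial contextual bandits, exact statistical parity on every trial is known to add nothing to the worst-case regret bound of Exp4. We ask whether parity remains free when some fair policy has small loss, and show that in general it does not. With $K$ actions, $T$ trials and a fair policy of complexity $\Phi$ that incurs no loss at all, the minimax regret under exact parity is $\Theta(\sqrt{KT\Phi})$, against $\mathcal O(K\Phi)$ without the constraint. Tolerating a small disparity $\epsilon$ changes this to $\Theta(\min\{K\Phi/\epsilon,\sqrt{KT\Phi}\})$. We then determine, up to constant factors, the minimax small-loss regret of every finite family of loss functions at every tolerance. There are exactly three regimes, and parity is free in only one of them, which includes multiclass classification. The new upper bounds come from a meta-algorithm that accepts any implementation of Hedge. It also gives optimistic rates for fair batch classification and removes a factor of $\sqrt K$ from the known bound.

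## 1 Introduction

A stochastic classifier, or *policy*, has *statistical parity* if the distribution of its action is the same in every protected group. Pasteris, Hicks and Mavroudis [1] introduced the *fair bandit problem*, an adversarial contextual bandit problem in which the learner's policy must have statistical parity on every trial. Their meta-algorithm FEW has regret $\mathcal O(\sqrt{KT\Phi})$, where $K$ is the number of actions, $T$ is the number of trials and $\Phi$ is the relative-entropy complexity of a fair comparator. This is the bound of Exp4 [2], so in the worst case parity is free.

In this paper we consider the case in which one would most expect fairness to be free: some policy is both fair and accurate. Without the constraint, the regret then depends on the comparator's cumulative loss $L$ in place of $T$. Allen-Zhu, Bubeck and Li [3] obtained regret $\mathcal O(\sqrt{KL\ln(nT)}+K\ln(nT))$ with $n$ experts. Can a fair learner do the same?

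The answer depends on what a loss of zero reveals about the actions that were not played. Suppose that the losses come from a finite family and that the learner may have a disparity of $\epsilon\geq0$. For $\ln T\lesssim\Phi\leq L\leq T$ we show that the minimax regret is of order $\sqrt{L\Phi}$ plus the following price.

| Type | Example | Price of parity |
|---|---|---|
| I | One class is correct and all errors cost the same | $0$ |
| II | One class is correct and errors vary in severity | $\min\{L,\ \Phi/\epsilon,\ \sqrt{T\Phi}\}$ |
| III | Several classes may be correct | $\min\{\Phi/\epsilon,\ \sqrt{T\Phi}\}$ |

Every finite family, apart from some degenerate ones, has one of these types. For type III, a perfect fair policy does not help an exactly fair learner at all, even on i.i.d. data from a known population.

The reason is as follows. Small-loss bandit algorithms refuse to play actions of low probability [3, 4, 5]. Under parity, one group can prevent this refusal in another. If a small known part of the first group needs some action, then the same fraction of the second group must receive it. The learner has to find that fraction by trial and error, and each error reveals little.

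Our upper bounds come from a meta-algorithm TEW (**T**ilted **E**xponential **W**eights). FEW repairs the policy proposed by Hedge [6] and takes a sub-gradient step on the cost of the repair. That step can have constant variance even when the losses vanish, so its analysis does not give small-loss bounds. TEW first tilts the policy by solving a concave problem whose dimension is independent of the number of contexts. The progress of Hedge then pays for the repair with no variance term.

The closest lower bound is in [7]. It shows that with two actions and $\lceil2\sqrt T\rceil$ experts, every *proper* learner has regret $\Omega(\sqrt T)$ when $L=0$. A proper learner commits to a mixture of experts before seeing the context. Our hard instances exploit the same difficulty, but a fair learner need not be proper, so we must show that parity itself forces the costly plays. Proper learners are fair in our construction, so it also strengthens the bound of [7] to the tight $\Omega(\sqrt{KT\ln n})$ for $n\geq\mathrm{poly}(K,T)$ experts and $T\gtrsim K\ln n$. Further related work is in Appendix A.

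## 2 Notation

We write $[n]:=\{1,\dots,n\}$ and $y_+:=\max\{y,0\}$, and take $y/0:=\infty$ for $y>0$. The set of distributions on a finite set $\mathcal B$ is $\Delta_{\mathcal B}$. The symbol $\circ$ marks a free argument of a function, $\langle\circ,\circ\rangle$ is the usual inner product, and $[\![P]\!]$ is the indicator of $P$. The relative entropy is $B(\circ,\circ)$. The two players of our games are *Learner* and *Nature*.

## 3 Fundamental Concepts

### 3.1 Statistical Parity

Let $\mathcal C$, $\mathcal X$ and $\mathcal A$ be finite sets of *protected characteristics*, *contexts* and *actions*, of sizes $M$, $N$ and $K\geq2$. A *target* $\mu$ gives a distribution $\mu(c,\circ)\in\Delta_{\mathcal X}$ for each $c\in\mathcal C$. A *policy* $\pi$ gives a distribution $\pi(c,x,\circ)\in\Delta_{\mathcal A}$ for each *instance* $(c,x)$. Its *rates* with respect to $\mu$ are:
$$\omega(\pi,c,a):=\sum_{x\in\mathcal X}\mu(c,x)\pi(c,x,a)$$
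For $\epsilon\in[0,1]$ let $\mathcal F_\epsilon(\mu)$ be the set of policies whose distributions $\omega(\pi,c,\circ)$ are pairwise within total variation distance $\epsilon$. The members of $\mathcal F_0(\mu)$ have statistical parity and are called *fair*. The set $\mathcal F_1(\mu)$ contains every policy.

### 3.2 Experts and Hedge

An *expert* is a member of $\mathcal H:=\mathcal A^{\mathcal X}$, and an *inductive bias* is a distribution $\vartheta\in\Delta_{\mathcal H}$. A policy $\tilde\pi$ has *complexity at most* $\Phi$ if there are distributions $\vartheta^*(c,\circ)\in\Delta_{\mathcal H}$ with:
$$\tilde\pi(c,x,a)=\sum_{e\in\mathcal H}[\![e(x)=a]\!]\vartheta^*(c,e)\qquad;\qquad\sum_{c\in\mathcal C}B(\vartheta^*(c,\circ),\vartheta)\leq\Phi$$
We always take $\Phi\geq1$.

As in [1], a *base algorithm* with learning rate $\eta$ implicitly maintains a distribution on $\mathcal H$, initially $\vartheta$. It has two subroutines:

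- $\mathrm{Query}(x)$ returns the law of $e(x)$ under the current distribution.
- $\mathrm{Update}(x,v)$, for $v\in\mathbb R^{\mathcal A}$, multiplies the weight of each $e$ by $\exp(-\eta v(e(x)))$ and normalises.

### 3.3 Loss Families

Let $\mathcal L\subset[0,1]^{\mathcal A}$ be finite. The *zero set* of an action is:
$$Z(a):=\{\ell\in\mathcal L\mid\ell(a)=0\}$$
A zero set is *maximal* if no other zero set strictly contains it. An action is *essential* if it is the unique minimiser of $\mathbb E_{\ell\sim Q}[\ell(\circ)]$ for some $Q\in\Delta_{\mathcal L}$.

We assume that no two actions have the same loss under every member of $\mathcal L$, that at least two actions are essential, and that some zero set is non-empty. This excludes only degenerate cases. Duplicate actions can be merged, a sole essential action is always optimal, and without zeros every policy has loss $\Omega(T)$.

We say that $\mathcal L$ has:

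- **type I** if the loss of every essential action is constant on each zero set;
- **type III** if two different maximal zero sets intersect;
- **type II** if neither condition holds.

For example, $\{(0,1),(1,0)\}$ has type I. Adding $(0,1/2)$ gives type II, and adding $(0,0)$ gives type III. The multiclass *zero-one family*, made up of the functions $[\![\circ\neq y]\!]$ for $y\in\mathcal A$, has type I.

**Lemma 3.1.** *For each action $a$ there is a distribution $D(a,\circ)$ on the essential actions with $\langle D(a,\circ),\ell\rangle\leq\ell(a)$ for all $\ell\in\mathcal L$. No family has both type I and type III.*

All lemmas are proved in Appendix C.

## 4 Main Results

### 4.1 Fair Bandits

Nature secretly fixes a sequence $(\mu_t,c_t,x_t,\ell_t)_{t\in[T]}$ with $\ell_t\in[0,1]^{\mathcal A}$. On trial $t$:

1. Learner sees $\mu_t$ and chooses a policy $\pi_t\in\mathcal F_\epsilon(\mu_t)$.
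2. Learner sees $(c_t,x_t)$ and draws $a_t$ from $\pi_t(c_t,x_t,\circ)$.
3. Learner sees $\ell_t(a_t)$.

The problem of [1] is the case $\epsilon=0$. The *regret* against a policy $\tilde\pi$ is:
$$R(\tilde\pi):=\mathbb E\Big[\sum_{t\in[T]}\ell_t(a_t)\Big]-\sum_{t\in[T]}\langle\tilde\pi(c_t,x_t,\circ),\ell_t\rangle$$
The last sum is the *cumulative loss* of $\tilde\pi$. An *$(L,\Phi)$-comparator* is a policy in $\bigcap_t\mathcal F_0(\mu_t)$ with cumulative loss at most $L$ and complexity at most $\Phi$. Learner knows $T$, $L$ and $\Phi$.

We use one result of [1]: with its learning rate tuned to $\Phi$, FEW is fair on every trial and has regret $\mathcal O(\sqrt{KT\Phi})$ against every $(T,\Phi)$-comparator.

**Theorem 4.1.** *The following hold with absolute constants.*

*(a) Learner can guarantee, against every $(L,\Phi)$-comparator, that:*
$$R(\tilde\pi)\in\mathcal O\Big(\sqrt{KL\Phi}+\min\big\{K\Phi/\epsilon,\ \sqrt{KT\Phi}\big\}\Big)$$

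*(b) There is a constant $C$ with the following property. Let $\Phi\geq4\ln(8KT)$, $T\geq CK\Phi$ and $\epsilon\leq1/C$. Then there are an inductive bias and a constant target, with $M=2$, such that every strategy has, for some sequence of binary losses and some $(0,\Phi)$-comparator:*
$$R(\tilde\pi)\in\Omega\Big(\min\big\{K\Phi/\epsilon,\ \sqrt{KT\Phi}\big\}\Big)$$

When $\epsilon=0$ the hard sequence is i.i.d., with contexts drawn from the target. Hence the bound of FEW cannot be improved even on stochastic problems with a perfect fair policy. For $K=2$ and $\Phi\in\Theta(\ln T)$, parity raises the regret from $\mathcal O(\ln T)$ to $\Theta(\sqrt{T\ln T})$.

### 4.2 Finite Loss Families

Now suppose that every $\ell_t$ lies in a known family $\mathcal L$. Let $R^*$ be the infimum of the regret bounds that Learner can guarantee against all sequences and all $(L,\Phi)$-comparators, in the worst case over $\mathcal C$, $\mathcal X$ and $\vartheta$.

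**Theorem 4.2.** *For all $\epsilon\in[0,1]$ and $4\ln(8KT)\leq\Phi\leq L\leq T$ we have, up to factors depending only on $\mathcal L$:*
$$R^*\asymp\sqrt{L\Phi}+\begin{cases}0&\text{for type I}\\ \min\{L,\ \Phi/\epsilon,\ \sqrt{T\Phi}\}&\text{for type II}\\ \min\{\Phi/\epsilon,\ \sqrt{T\Phi}\}&\text{for type III}\end{cases}$$
*For the zero-one family, TEW is exactly fair and has regret $\mathcal O(\sqrt{KL\Phi}+K\Phi)$, with an absolute constant, for all $L$ and $\Phi$.*

At $\epsilon=1$ all three rates are $\sqrt{L\Phi}$, so the types are separated only by parity. For type II, an exactly fair learner can stay within a constant factor of the comparator's loss, but cannot bring that factor close to one until $L$ exceeds $\sqrt{T\Phi}$.

### 4.3 Full Information and Fair Classification

In the full-information problem Learner sees all of $\ell_t$. In the *fair classification* problem of [1], Learner is given a target and $T$ i.i.d. copies of a random triple $(c,x,\ell)$. It must output a fair policy $\pi$ with small error $\mathrm{err}(\pi):=\mathbb E\langle\pi(c,x,\circ),\ell\rangle$.

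**Theorem 4.3.** *With full information and arbitrary losses, TEW is exactly fair and has regret $\mathcal O(\sqrt{L\Phi}+\Phi)$ against every $(L,\Phi)$-comparator. For fair classification, given $\rho$ and $\Phi$, it yields a fair policy $\pi$ with:*
$$\mathbb E[\mathrm{err}(\pi)]-\mathrm{err}(\tilde\pi)\in\mathcal O\big(\sqrt{\rho\Phi/T}+\Phi/T\big)$$
*for every fair $\tilde\pi$ of error at most $\rho$ and complexity at most $\Phi$. The constants are absolute.*

The corresponding classification bound in [1] is $\tilde{\mathcal O}(\sqrt{K\Phi/T})$. Hedge with an exact relative entropy projection on every trial would also attain Theorem 4.3, by the argument of [8]. The point here, as in [1], is that no such projection is needed.

On each trial TEW calls Query and Update once for each instance in the support of the target, as FEW does, and at most once more for $(c_t,x_t)$. It also performs $N\,\mathrm{poly}(M,K)\ln T$ arithmetic operations, compared with $\mathcal O(MNK)$ for FEW.

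## 5 The Meta-Algorithm

TEW keeps one copy of the base algorithm for each $c\in\mathcal C$, with subroutines $\mathrm{Query}[c]$ and $\mathrm{Update}[c]$. We describe a single trial $t$, with rates taken with respect to $\mu:=\mu_t$. Pseudocode is in Appendix B.

### 5.1 Definitions

Feedback is handled by a *local rule*. Given $u\in\Delta_{\mathcal A}$, a local rule chooses a distribution $p\in\Delta_{\mathcal A}$, draws $a_t$ from it, and builds an estimate $\hat\ell\in\mathbb R^{\mathcal A}$ from the feedback.

For $k\geq1$, the rule is *$k$-accurate* if the following hold for all $\eta\leq1/(2k)$, all $u$, all permitted losses $\ell$, and all $\zeta\in\Delta_{\mathcal A}$ with $e^{-2\eta}u\leq\zeta\leq e^{2\eta}u$:
$$\mathbb E[\hat\ell(a)]\leq\ell(a)\quad\text{for all }a\in\mathcal A\tag{1}$$
$$\sum_{a\in\mathcal A}\zeta(a)\,\mathbb E\big[1-e^{-\eta\hat\ell(a)}\big]\geq\eta(1-k\eta)\langle p,\ell\rangle\tag{2}$$
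We fix a $k$-accurate rule and a learning rate $\eta\leq1/(2k)$.

### 5.2 The Construction of the Policy

Let $\xi(c,x,\circ):=\mathrm{Query}[c](x)$. Let $\Lambda$ be the set of $\lambda\in[0,1]^{\mathcal C\times\mathcal A}$ with $\lambda(\circ,a)\in\Delta_{\mathcal C}$ for all $a$. For $\lambda\in\Lambda$ define:
$$z_\lambda(c,x):=\sum_{a}\xi(c,x,a)e^{-\eta\lambda(c,a)}\qquad;\qquad G(\lambda):=-1-\frac1\eta\sum_{c,x}\mu(c,x)\ln z_\lambda(c,x)$$
The function $G$ is concave, and its value and gradient take $\mathcal O(MNK)$ operations to compute. TEW finds a $\lambda\in\Lambda$ that maximises $G$ to within $1/(2MT^2)$. The ellipsoid method does this with $\mathrm{poly}(M,K)\ln T$ evaluations. The *tilted policy* is:
$$\phi(c,x,a):=\xi(c,x,a)e^{-\eta\lambda(c,a)}/z_\lambda(c,x)$$

We repair $\phi$ with a variant of the policy processing of [1]. Define:
$$\delta(c,a):=\max_{c'}\omega(\phi,c',a)-\omega(\phi,c,a)\qquad;\qquad\beta:=\sum_a\max_c\omega(\phi,c,a)-1$$
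Then $\delta\geq0$ and $\sum_a\delta(c,a)=\beta$ for every $c$. So the following is a policy:
$$\psi(c,x,a):=\frac{\phi(c,x,a)+\delta(c,a)}{1+\beta}$$
Its rates $\max_{c'}\omega(\phi,c',a)/(1+\beta)$ do not depend on the group, so it is fair.

With probability $\beta/(1+\beta)$ the trial is a *repair trial*, and TEW draws $a_t$ from $\delta(c_t,\circ)/\beta$. Otherwise it is a *learning trial*, and TEW runs the local rule on $u:=\phi(c_t,x_t,\circ)$. If the rule always has $p=u$, then $\pi_t=\psi$ is exactly fair.

The purpose of the tilt is the following bound.

**Lemma 5.1.** *We have $\beta\leq G(\lambda)+1/T$.*

### 5.3 The Update

TEW calls $\mathrm{Update}[c](x,\mu(c,x)\lambda(c,\circ))$ for every instance $(c,x)$ in the support of $\mu$. On a learning trial it then calls $\mathrm{Update}[c_t](x_t,\hat\ell)$.

The first update reduces the relative entropy from any fair comparator by at least $\eta G(\lambda)$. By Lemma 5.1 this pays for the repair trials.

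**Lemma 5.2.** *Whatever is played on repair trials, every $(L,\Phi)$-comparator has:*
$$R(\tilde\pi)\leq2k\eta L+4\Phi/\eta$$

Taking $\eta:=\min\{\sqrt{\Phi/(kL)},1/(2k)\}$ gives:
$$R(\tilde\pi)\in\mathcal O\big(\sqrt{kL\Phi}+k\Phi\big)\tag{3}$$

### 5.4 Three Local Rules

The *full-information rule* has $p:=u$ and $\hat\ell:=\ell$.

The *shrinkage rule* is a soft form of the truncation in [3, 4]. It has:
$$p(a):=\frac{(u(a)-\eta)_+}{\sum_{a'}(u(a')-\eta)_+}\qquad;\qquad\hat\ell(a):=[\![a=a_t]\!]\frac{\ell(a_t)}{p(a_t)}$$

The *baseline rule* is for *rigid* families, meaning those in which any two members that vanish at a common action are equal. Let $b$ be a most probable action of $u$. Let $h$ be the member that vanishes at $b$, or the zero function if there is none. The rule has $p:=u$ and:
$$\hat\ell(a):=\begin{cases}h(a)+[\![a_t=a]\!]\,(\ell(a)-h(a))/u(a)&\text{if }u(a)\geq\eta\\ [\![a_t=b\text{ and }\ell(b)=0]\!]\,h(a)/u(b)&\text{if }u(a)<\eta\end{cases}$$
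So rare actions are still played, as parity demands, but they are evaluated through the feedback of $b$.

Let $\sigma\in(0,1]$ be such that $\langle u,\ell\rangle\geq\sigma$ whenever $\ell\in\mathcal L$ is positive at a most probable action of $u$. We can always take $\sigma=\ell_{\min}/K$, where $\ell_{\min}$ is the least positive loss in $\mathcal L$. For the zero-one family we can take $\sigma=1/2$.

**Lemma 5.3.** *The three rules are $3$-accurate, $2K$-accurate and $(4K/\sigma)$-accurate respectively. With the shrinkage rule we have $\pi_t\in\mathcal F_{K\eta}(\mu_t)$.*

### 5.5 Results

For $\epsilon>0$, the shrinkage rule with $\eta:=\min\{\sqrt{\Phi/(KL)},\epsilon/(4K)\}$ respects the tolerance and has regret $\mathcal O(\sqrt{KL\Phi}+K\Phi/\epsilon)$. Running whichever of this and FEW has the better bound proves Theorem 4.1(a).

Equation (3) with the baseline rule gives the last claim of Theorem 4.2. With the full-information rule it gives the first claim of Theorem 4.3.

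For fair classification, run the full-information version over the sample with $\eta$ tuned to $L=\rho T$, and output $\pi:=\frac1T\sum_t\pi_t$, as in [1, 9]. This policy is fair. Apply Lemma 5.2 with the realised loss of $\tilde\pi$ and take expectations. Since $\pi_t$ is independent of the $t$-th example, the expected excess error is at most $6\eta\rho+4\Phi/(\eta T)$. This completes the proof of Theorem 4.3.

## 6 Reductions

We now prove the remaining upper bounds of Theorem 4.2 by reduction to rigid families. Both reductions use the fact that passing the action of a fair policy through a fixed stochastic map gives another fair policy. Type III needs only Theorem 4.1(a).

### 6.1 Type I

The restriction of a type I family to its essential actions is rigid. View $D$ from Lemma 3.1 as a stochastic matrix. Given $u$, run the baseline rule on $uD$ over the essential actions to obtain $\hat\ell$, and return the estimate $D\hat\ell$.

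Condition (1) holds because $\mathbb E[D\hat\ell]\leq D\ell\leq\ell$. By Jensen's inequality:
$$\sum_a\zeta(a)\big(1-e^{-\eta(D\hat\ell)(a)}\big)\geq\sum_{a'}(\zeta D)(a')\big(1-e^{-\eta\hat\ell(a')}\big)$$
Since $\zeta D$ is within a factor $e^{2\eta}$ of $uD$, condition (2) follows from that of the baseline rule.

On repair trials we also pass the action through $D$. The policy played is then $\psi D$, which is fair. Equation (3) gives regret $\mathcal O(\sqrt{L\Phi})$, since $\Phi\leq L$.

### 6.2 Type II

For each $a$ choose $\bar a$ such that $Z(\bar a)$ is maximal and contains $Z(a)$. For $\ell\in\mathcal L$ define $\ell'(a):=[\![\ell(\bar a)>0]\!]$. Then:
$$\ell(\bar a)\leq\ell'(a)\leq\ell(a)/\ell_{\min}$$
Different maximal zero sets are disjoint, so $\ell'$ is determined by which of them, if any, contains $\ell$. Hence the functions $\ell'$ form a rigid family.

Run TEW with the baseline rule on the losses $\ell'_t$, and play $\bar a$ whenever it selects $a$. This is fair and supplies the required feedback. By (3) the expected cumulative loss is $\mathcal O(L+\Phi)=\mathcal O(L)$. Together with Theorem 4.1(a), this gives the type II upper bound.

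## 7 The Lower Bounds

### 7.1 A Hidden Expert

Assume $\Phi\geq4\ln(8KT)$ and fix a horizon $S\leq T$. Define:
$$r:=\lfloor\Phi/3\rfloor\qquad;\qquad n:=8KS2^r\qquad;\qquad\mathcal X:=\mathcal A^n\qquad;\qquad\mathcal C:=\{0,1\}$$
The inductive bias is uniform on the $n$ experts $x\mapsto x(j)$.

Fix $q\in\Delta_{\mathcal A}$. The target of group $1$ is the product distribution $q^n$. The target of group $0$ is the law of $(y,\dots,y)$ with $y\sim q$. Each of the $n$ experts, used for both groups, is then a fair policy of complexity at most $2\ln n\leq\Phi$. Every mixture of them is also fair.

Nature draws a hidden index $J$ uniformly from $[n]$. Given $J$, the first $S$ trials are i.i.d. Each has $c_t=1$ with probability $w$, and $x_t\sim\mu(c_t,\circ)$. Afterwards Nature repeats a trial on which all $n$ experts have zero loss, which cannot lower the regret. A lower bound on the expected regret for this random sequence also holds for some fixed sequence.

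Fix a set $A_0\subset\mathcal A$, a number $\gamma>0$, and a map $s:\mathcal A\setminus A_0\to\mathcal A$ with $q(s(a))=\gamma$ for all $a$. A trial is a *probe* if $c_t=1$ and $a_t\notin A_0$. A probe *hits* $j$ if $x_t(j)=s(a_t)$. It is a *miss* if it does not hit $J$.

Let $\mathbb P_t$ be probability given $J$ and everything up to and including the choice of $\pi_t$. We will choose the losses so that the following hold on the first $S$ trials, for some $\alpha>0$ and $g\in(0,1]$.

**(H1)** There is a *null* law for $\ell_t$ given $(c_t,x_t)$ that does not involve $J$. For each action $a$, the law of $\ell_t(a)$ given $(J,c_t,x_t)$ is its null law, unless playing $a$ would hit $J$. In that case its probabilities are at most twice the null ones.

**(H2)** Under $\mathbb P_t$, the expected regret of trial $t$ against expert $J$ is at least:
$$(\alpha-\mathbb P_t[\text{probe}])_++\tfrac g2\,\mathbb P_t[\text{miss}]-\epsilon$$

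**Lemma 7.1.** *Suppose that (H1) and (H2) hold, $\gamma\leq1/22$ and $\alpha S\geq\Phi/(4\gamma)$. Then the expected regret against expert $J$ is at least $g\Phi/(1000\gamma)-\epsilon S$.*

### 7.2 Binary Losses

Fix an action $b$. Take $A_0:=\{b\}$, $s(a):=a$, $w:=1/2$, and $q(a):=\gamma$ for all $a\neq b$. In group $0$ the loss is $[\![\circ\neq y]\!]$. In group $1$ we set $\ell_t(b)=\ell_t(x_t(J))=0$, and all other entries are independent fair coins. Expert $J$ incurs no loss.

**Lemma 7.2.** *This construction satisfies (H1) and (H2) with $g=1$ and $\alpha=K\gamma/4$.*

Take $S:=\lfloor\min\{T,K\Phi/(2000\epsilon)^2\}\rfloor$ and $\gamma:=\sqrt{\Phi/(KS)}$. If $C$ is large enough then $S\geq484K\Phi$, so $K\gamma\leq1/22$. Lemma 7.1 gives a regret of at least:
$$\sqrt{KS\Phi}/1000-\epsilon S\geq\sqrt{KS\Phi}/2000$$
This proves Theorem 4.1(b).

### 7.3 Finite Loss Families

We choose actions $b$ and $a^*$ with $Z(b)$ maximal, losses $\ell^-,\ell^+\in Z(b)$, and a distribution $Q\in\Delta_{\mathcal L}$.

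- For type II, some essential $a^*$ is not constant on some zero set, and hence on a maximal one $Z(b)$. Take $\ell^-(a^*)<\ell^+(a^*)$, and let $Q$ make $a^*$ the unique minimiser.
- For type III, let $Z(a^*)$ and $Z(b)$ be different maximal zero sets that intersect. Take $\ell^-\in Z(a^*)\cap Z(b)$ and $\ell^+\in Z(b)\setminus Z(a^*)$, and let $Q$ be uniform on $Z(a^*)$.

Let $U$ be uniform on $Z(b)$. Let $A_0\ni b$ and $A_1\ni a^*$ be the sets of minimisers of expected loss under $U$ and $Q$ respectively. By maximality, $A_0$ consists of the actions with zero set $Z(b)$. For type III, $A_1$ likewise consists of the actions with zero set $Z(a^*)$.

In both cases $A_0$ and $A_1$ are disjoint, and there is a $g\in(0,1]$, depending only on $\mathcal L$, with two properties. First, under either $U$ or $Q$, every non-minimiser is suboptimal by at least $g$. Second:
$$\ell^-(a)=\ell^-(a^*)\quad\text{and}\quad\ell^+(a)\geq\ell^-(a^*)+g\qquad\text{for all }a\in A_1\tag{4}$$

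Take $q(a^*):=\gamma$, $q(b):=1-\gamma$, $s\equiv a^*$ and $w:=g/6$. In group $0$ the loss is drawn from $Q$ if $y=a^*$ and from $U$ if $y=b$. In group $1$ it is $\ell^-$ if $x_t(J)=a^*$, and otherwise it is uniform on $\{\ell^-,\ell^+\}$.

**Lemma 7.3.** *This construction satisfies (H1) and (H2) with $\alpha=w\gamma$.*

We also need the usual lower bound, which does not use parity.

**Lemma 7.4.** *Under the assumptions of Theorem 4.2, every family has $R^*\in\Omega(\sqrt{L\Phi})$.*

Let $\kappa:=g\sqrt w/1000$. For type III take $S:=\lfloor\min\{T,\kappa^2\Phi/(2\epsilon)^2\}\rfloor$. For type II include $wL^2/(16\Phi)$ in this minimum. In both cases the second term of Theorem 4.2 is $\mathcal O(\sqrt{(S+1)\Phi})$.

If $S/\Phi$ is below a large constant depending on $\mathcal L$, that term is $\mathcal O(\Phi)$ and Lemma 7.4 suffices. Otherwise $\gamma:=\sqrt{\Phi/(wS)}\leq1/22$, and Lemma 7.1 gives an expected regret of at least:
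$$\kappa\sqrt{S\Phi}-\epsilon S\geq\kappa\sqrt{S\Phi}/2\geq2$$

It remains to check that expert $J$ has loss at most $L$. For type III its loss is zero. For type II it incurs loss only when it plays $a^*$, and the number of such trials is binomial with mean $\gamma S\leq L/4$. This number exceeds $L$ with probability at most $e^{(e-1)L/4-L}\leq e^{-L/2}\leq1/T$. Discarding those sequences lowers the expected regret by at most $1$. This completes the proof of Theorem 4.2.

## A Additional Related Work

Bechavod et al. [10] prove a trade-off between regret and violation of equal opportunity under one-sided feedback. Their constraint has to be learnt from data, whereas ours is known exactly. Xue et al. [11] give minimax rates for stochastic contextual bandits under a Lipschitz individual fairness constraint.

Square-root regret with a perfect comparator also occurs in apple tasting [12]. There it is caused by the feedback alone, while here it disappears when the constraint is removed. Theorem 4.2 is in the spirit of the classification of partial monitoring games [13].

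Several of our tools are borrowed. Hiding one good expert among experts with random advice appears in [14]. The tilt is a form of implicit update [15], carried out on the marginals of Hedge. The first case of the baseline rule is the doubly robust estimator [16].

## B Pseudocode

On trial $t$, TEW does the following.

1. Receive $\mu_t$. Set $\xi(c,x,\circ)\gets\mathrm{Query}[c](x)$ on its support.
2. Find $\lambda\in\Lambda$ maximising $G$ to within $1/(2MT^2)$. Compute $\phi$, $\delta$ and $\beta$.
3. Receive $(c_t,x_t)$. Compute $\phi(c_t,x_t,\circ)$, with one more query if necessary.
4. With probability $\beta/(1+\beta)$, draw $a_t$ from $\delta(c_t,\circ)/\beta$. Otherwise run the local rule on $\phi(c_t,x_t,\circ)$ to obtain $a_t$ and $\hat\ell$.
5. Call $\mathrm{Update}[c](x,\mu_t(c,x)\lambda(c,\circ))$ on the support of $\mu_t$.
6. If the local rule was run, call $\mathrm{Update}[c_t](x_t,\hat\ell)$.

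## C Proofs

### C.1 Lemma 3.1

No two actions are duplicates, so the distributions $Q$ with a unique minimiser are dense in $\Delta_{\mathcal L}$. By continuity, every $Q$ has an essential minimiser. Hence, for each $a$:
$$\max_Q\ \min_{a'\text{ essential}}\mathbb E_{\ell\sim Q}[\ell(a')-\ell(a)]\leq0$$
The minimax theorem gives $D(a,\circ)$.

Every $a'$ in the support of $D(a,\circ)$ has $Z(a')\supseteq Z(a)$. So each maximal zero set is the zero set of an essential action $a'$. If $Z(a')$ meets a different maximal zero set, then the loss of $a'$ takes both zero and positive values on that set. So type III excludes type I. ∎

### C.2 Lemma 5.1

Differentiating gives $\nabla G(\lambda)=\omega(\phi,\circ,\circ)$. The second derivative of $G$ in a direction $v\in[-1,1]^{\mathcal C\times\mathcal A}$ is:
$$-\eta\sum_{c,x}\mu(c,x)\,\mathrm{Var}[v(c,a)]\geq-M$$
Here $a$ is drawn from the tilted policy at the point in question.

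Choose $\lambda'\in\Lambda$ that puts, for each action, all its mass on a group of largest rate. Then $\langle\lambda',\nabla G(\lambda)\rangle=1+\beta$. Moving a fraction $y:=1/(MT)$ of the way from $\lambda$ to $\lambda'$ raises $G$ by at most $1/(2MT^2)$. So:
$$y\langle\lambda'-\lambda,\nabla G(\lambda)\rangle-My^2/2\leq1/(2MT^2)$$
This rearranges to $\langle\lambda,\nabla G(\lambda)\rangle\geq1+\beta-1/T$.

The constant function $\lambda_0\equiv1/M$ has $G(\lambda_0)=0$ and $\langle\lambda_0,\nabla G(\lambda)\rangle=1$. By concavity:
$$G(\lambda)\geq G(\lambda_0)+\langle\lambda-\lambda_0,\nabla G(\lambda)\rangle\geq\beta-1/T$$
as required. ∎

### C.3 Lemma 5.2

Let $\vartheta^*$ witness the complexity of $\tilde\pi$, and let $\vartheta'(c,\circ)$ be the current distribution of copy $c$. The potential $\sum_cB(\vartheta^*(c,\circ),\vartheta'(c,\circ))$ is non-negative and starts at no more than $\Phi$. Reweighting copy $c$ by $\exp(-\eta f)$, for any $f:\mathcal H\to\mathbb R$, decreases the potential by exactly:
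$$-\eta\langle\vartheta^*(c,\circ),f\rangle-\ln\langle\vartheta'(c,\circ),\exp(-\eta f)\rangle\tag{5}$$

The first update of a trial uses $f_c(e):=\sum_x\mu(c,x)\lambda(c,e(x))$. The rates of $\tilde\pi$ do not depend on the group, and $\sum_c\lambda(c,a)=1$. Hence:
$$\sum_c\langle\vartheta^*(c,\circ),f_c\rangle=\sum_{c,a}\lambda(c,a)\omega(\tilde\pi,c,a)=1$$
Hölder's inequality with weights $\mu(c,\circ)$ gives:
$$\langle\vartheta'(c,\circ),\exp(-\eta f_c)\rangle\leq\prod_xz_\lambda(c,x)^{\mu(c,x)}$$
By (5) and Lemma 5.1, the first update decreases the potential by at least $\eta G(\lambda)\geq\eta(\beta-1/T)$.

Let $\zeta$ be the law of $e(x_t)$ under copy $c_t$ after this update. Both $f_c$ and $\lambda$ take values in $[0,1]$. So $\zeta$ and $u=\phi(c_t,x_t,\circ)$ are each within a factor $e^\eta$ of $\xi(c_t,x_t,\circ)$, and hence within a factor $e^{2\eta}$ of each other.

Write $\tilde\ell_t:=\langle\tilde\pi(c_t,x_t,\circ),\ell_t\rangle$. By (5), (1), (2) and the inequality $-\ln y\geq1-y$, the second update decreases the potential in expectation by at least:
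$$\frac{\eta}{1+\beta}\big((1-k\eta)\langle p,\ell_t\rangle-\tilde\ell_t\big)$$
Given the past, Learner's expected loss is at most $(\langle p,\ell_t\rangle+\beta)/(1+\beta)$. So the expected decrease over the whole trial is at least:
$$\eta\big((1-k\eta)\,\mathbb E[\ell_t(a_t)]-\tilde\ell_t-1/T\big)$$
Summing over trials gives:
$$(1-k\eta)\,\mathbb E\Big[\sum_t\ell_t(a_t)\Big]\leq\sum_t\tilde\ell_t+\Phi/\eta+1$$
The result follows from $1\leq\Phi/\eta$ and $1/(1-k\eta)\leq1+2k\eta\leq2$. ∎

### C.4 Lemma 5.3

*Full information.* Condition (1) is immediate. Since $1-e^{-\eta\ell(a)}\geq\eta e^{-\eta}\ell(a)$, the left side of (2) is at least $\eta e^{-3\eta}\langle u,\ell\rangle\geq\eta(1-3\eta)\langle u,\ell\rangle$.

*Shrinkage.* The estimate is unbiased where $p(a)>0$ and is zero elsewhere, which gives (1). Let $z\in[1-K\eta,1]$ be the denominator in the definition of $p$. If $p(a)>0$ then $p(a)+\eta\leq u(a)/z$. Using $1-e^{-y}\geq y/(1+y)$ for $y\geq0$, we have for such $a$:
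$$\zeta(a)\,\mathbb E\big[1-e^{-\eta\hat\ell(a)}\big]\geq\frac{\eta\zeta(a)p(a)\ell(a)}{p(a)+\eta}\geq\eta e^{-2\eta}z\,p(a)\ell(a)$$
Since $e^{-2\eta}z\geq1-2K\eta$, summing over $a$ gives (2).

We also have $p\geq u-\eta$, so $\pi_t\geq\psi-\eta$ entrywise. Since $\psi$ is fair, any two groups have $\sum_a\min\{\omega(\pi_t,c,a),\omega(\pi_t,c',a)\}\geq1-K\eta$. So their total variation distance is at most $K\eta$.

*Baseline.* We have $\eta\leq1/(8K)$, so $e^{2\eta}\leq2$. We always have $\eta\hat\ell(a)\geq-1$, so we may use $1-e^{-y}\geq y-y^2$, which holds for $y\geq-1$.

Suppose first that $\ell(b)=0$. By rigidity $\ell=h$. Since $u(b)\geq1/K$, each $\hat\ell(a)$ is unbiased and lies in $[0,K]$. So (1) holds, and the left side of (2) is at least $\eta(1-K\eta)e^{-2\eta}\langle u,\ell\rangle$, which suffices.

Suppose now that $\ell(b)>0$, so that $\langle u,\ell\rangle\geq\sigma$. If $u(a)<\eta$ then $\hat\ell(a)=0$. Otherwise $\hat\ell(a)$ is unbiased with variance at most $1/u(a)-1$, so its second moment is at most $1/u(a)$. Hence (1) holds, and the left side of (2) is at least:
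$$\sum_{a:\,u(a)\geq\eta}\zeta(a)\Big(\eta\ell(a)-\frac{\eta^2}{u(a)}\Big)\geq\eta\big((1-2\eta)\langle u,\ell\rangle-3K\eta\big)\geq\eta\Big(1-\frac{4K\eta}\sigma\Big)\langle u,\ell\rangle$$
as required. ∎

### C.5 Lemma 7.1

Let $m:=\lfloor r/(11\gamma)\rfloor$. Since $\Phi>11$ we have $r\geq3$ and $r\geq\Phi/4$. The assumptions then give:
$$m\geq2r\qquad;\qquad m\geq\Phi/(52\gamma)\qquad;\qquad\alpha S\geq8m$$
We consider only the first $S$ trials. Let $E_j$ be the event that at least $r$ of the first $m$ probes hit $j$, counting all probes if there are fewer than $m$. We first show that $\mathbb P[E_J]\leq3/8$.

Condition on the groups $c_1,\dots,c_S$. For a fixed sequence $\mathbf a\in\mathcal A^S$, let $Y(\mathbf a)$ be the number of $j$ for which $E_j$ would hold if Learner played $\mathbf a$. Over the draw of the contexts, $Y(\mathbf a)$ is a sum of $n$ independent indicators. Each has mean at most:
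$$\binom mr\gamma^r\leq(em\gamma/r)^r\leq4^{-r}$$
So $\mathbb E[\exp Y(\mathbf a)]\leq\exp(2n4^{-r})$. By Jensen's inequality:
$$\mathbb E\big[\max_{\mathbf a}Y(\mathbf a)\big]\leq\ln\sum_{\mathbf a}\mathbb E[\exp Y(\mathbf a)]\leq S\ln K+2n4^{-r}$$
Let $\mathbb P^0$ be the law of the game under null losses. The contexts have the same law there, so $\sum_j\mathbb P^0[E_j]\leq KS+2n4^{-r}$ for every strategy.

The event $E_j$ is a disjoint union of histories that end at the $r$-th hit of $j$. By (H1), each such history is at most $2^r$ times as likely given $J=j$ as it is under $\mathbb P^0$. Hence:
$$\mathbb P[E_J]\leq\frac{2^r}n\big(KS+2n4^{-r}\big)=\frac18+2^{1-r}\leq\frac38$$

Let $R'$ be the expected regret plus $\epsilon S$. By (H2):
$$R'\geq\mathbb E\Big[\sum_{t\in[S]}(\alpha-\mathbb P_t[\text{probe}])_+\Big]+\frac g2\,\mathbb E[\text{number of misses}]$$
Suppose first that there are fewer than $m$ probes with probability at least $1/4$. Let $\tau$ be the trial of the $m$-th probe, or $S$ if there is none. The event $t\leq\tau$ is determined before trial $t$. Keeping only those terms of the first sum gives:
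$$R'\geq\alpha\mathbb E[\tau]-m\geq\alpha S/4-m\geq m$$
Otherwise, with probability at least $1/4$ there are at least $m$ probes and $E_J$ fails. There are then at least $m-r\geq m/2$ misses, so $R'\geq gm/16$. In both cases $R'\geq g\Phi/(1000\gamma)$. ∎

### C.6 Lemma 7.2

For the null law, leave group $0$ unchanged, and in group $1$ make every entry except $\ell_t(b)=0$ a fair coin. This gives (H1).

Let $v$ be the rate at which $\pi_t$ plays outside $A_0$ in group $1$, so that $\mathbb P_t[\text{probe}]=v/2$. The corresponding rate in group $0$ is at most $v+\epsilon$, while $y\neq b$ with probability $(K-1)\gamma\geq K\gamma/2$. So Learner's expected loss in group $0$ is at least $(K\gamma/2-v)_+-\epsilon$, and this group has probability $1/2$. In group $1$ each miss costs $1/2$ in expectation. Expert $J$ has no loss, so (H2) follows. ∎

### C.7 Lemma 7.3

For the null law, leave group $0$ unchanged, and in group $1$ make the loss uniform on $\{\ell^-,\ell^+\}$. Both of these losses vanish on $A_0$, so (H1) holds.

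Let $v_1$ and $v_2$ be the rates at which $\pi_t$ plays, in group $1$, inside $A_1$ and outside $A_0\cup A_1$ respectively. Define $v:=\max\{|v_1-\gamma|,v_2\}$.

In group $0$ the corresponding rates differ from these by at most $\epsilon$. The set of minimisers there is $A_1$ with probability $\gamma$ and $A_0$ otherwise. So Learner plays a non-minimiser with probability at least $v-\epsilon$, whereas expert $J$ always plays a minimiser. Since $(1-w)g\geq5w$, group $0$ contributes at least $5wv-\epsilon$ to the expected regret.

In group $1$, expert $J$ has expected loss $\gamma\ell^-(a^*)$. Given $c_t=1$, the probability of a miss with $a_t\in A_1$ is at least $\mathbb P_t[\text{miss}]/w-v_2$. By (4), Learner's expected loss there is at least:
$$v_1\ell^-(a^*)+\tfrac g2\big(\mathbb P_t[\text{miss}]/w-v_2\big)$$
So group $1$ contributes at least $\frac g2\mathbb P_t[\text{miss}]-\frac32wv$.

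The total is at least $wv+\frac g2\mathbb P_t[\text{miss}]-\epsilon$. Finally $\mathbb P_t[\text{probe}]\geq wv_1$, so $wv\geq(w\gamma-\mathbb P_t[\text{probe}])_+$. This gives (H2). ∎

### C.8 Lemma 7.4

Consider the connected set of full-support distributions on $\mathcal L$. The subsets on which a given action is the unique minimiser are open and disjoint, and at least two are non-empty. They therefore do not cover the set, so some full-support $Q$ has two minimisers $a\neq a'$. Under $Q$, the variable $\ell(a)-\ell(a')$ has mean zero and positive variance.

Let $d:=\lfloor\Phi/2\rfloor$ and $\mathcal X:=\{0,\dots,d\}$, and give two groups the uniform target. Fix an action $b$ with $Z(b)\neq\emptyset$. Let $\vartheta$ be uniform on the $2^d$ experts that play $b$ on context $0$ and one of $a,a'$ on each other context. Each of them, used for both groups, is fair and has complexity at most $2d\ln2\leq\Phi$.

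Nature shows each context of $[d]$ exactly $\lfloor L/d\rfloor$ times, with i.i.d. losses from $Q$. It fills the remaining trials with context $0$ and a loss in $Z(b)$. All $2^d$ experts are then $(L,\Phi)$-comparators.

On the random trials Learner cannot beat the common mean of $a$ and $a'$. On each context, the better of these two actions in hindsight beats that mean by $\frac12\mathbb E|W|$ in total, where $W$ is a sum of $\lfloor L/d\rfloor$ independent copies of $\ell(a)-\ell(a')$. By Hölder's inequality:
$$\mathbb E|W|\geq\frac{\mathbb E[W^2]^{3/2}}{\mathbb E[W^4]^{1/2}}\in\Omega\big(\sqrt{L/d}\big)$$
Summing over the $d$ contexts gives a regret of $\Omega(\sqrt{L\Phi})$ against the best expert. ∎
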